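# A Short Proof for Generalized Proximity and Projection with the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sra (2010) gave $O(n\log(1/\epsilon))$-time methods for generalized proximity and projection with the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$ norms. We prove this bound by one short argument that covers all three norms. The distance-like function may be any separable, differentiable, strictly convex one whose domain contains the origin, and arithmetic and scalar derivative evaluations have unit cost. On input $\boldsymbol y$, the output is feasible and lies within $\epsilon\|\boldsymbol y\|$ of the exact solution. Clipping leaves one unknown per group of coordinates, and an exchange argument shrinks the brackets around these unknowns by a constant factor in total, in each linear-time pass. The proof uses no duality, no KKT system and no nested root-finding. Its only imported result is that medians can be found in linear time.

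---

## 1 Introduction

Given $\boldsymbol y\in\mathbb R^n$ and $\lambda,\gamma>0$, we consider the two problems studied by Sra [9]:

$$\text{(Generalized proximity operator)}\qquad \min_{\boldsymbol x}\quad F(\boldsymbol x,\boldsymbol y)+\lambda\|\boldsymbol x\|, \tag{GPO}$$

$$\text{(Generalized projection problem)}\qquad \min_{\boldsymbol x}\quad F(\boldsymbol x,\boldsymbol y)\quad\text{s.t.}\quad\|\boldsymbol x\|\le\gamma. \tag{GPP}$$

Here $F(\boldsymbol x,\boldsymbol y)=\sum_{j=1}^n f_j(x_j,y_j)$. We write $\phi_j=f_j(\cdot,y_j)$ and assume:

> **(A)** Each $\phi_j$ is defined on an interval $\mathcal X_j$ containing $0$ and $y_j$. It is continuous and strictly convex on $\mathcal X_j$, differentiable in the interior, and minimized at $y_j$.

This covers the distance-like functions of [9], whose arguments also evaluate $\phi_j$ at $0$ and at $y_j$. Examples are $|x-y|^p/p$ for $p>1$, and Bregman divergences that are finite and continuous at $x=0$.

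To treat the norms together, partition $\{1,\dots,n\}$ into nonempty groups $G_1,\dots,G_d$. Let $\boldsymbol x^i$ be the part of $\boldsymbol x$ indexed by $G_i$, and set

$$\|\boldsymbol x\|=\sum\nolimits_{i=1}^d\|\boldsymbol x^i\|_\infty. \tag{1.1}$$

Singleton groups give the $\ell_1$-norm, a single group gives the $\ell_\infty$-norm, and the rows of a matrix with $n$ entries give the $\ell_{1,\infty}$-norm. We charge unit cost for a real arithmetic operation, a comparison, or an evaluation of one $\phi_j'$.

**Theorem 1.** *Assume (A), let the norm be (1.1), and let $0<\epsilon\le1/2$. Each of (GPO) and (GPP) has a unique solution $\boldsymbol x^*$, and a feasible point $\hat{\boldsymbol x}$ with*

$$\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\epsilon\|\boldsymbol y\|$$

*can be computed deterministically in $O(n\log(1/\epsilon))$ time. The implied constant is absolute.*

In [9] the tolerance is imposed on a scalar root, and the length of the initial root bracket enters the logarithm. We impose it on the solution itself. For an absolute error $\delta\le\|\boldsymbol y\|/2$, the time is $O(n\log(\|\boldsymbol y\|/\delta))$.

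### 1.1 Related Work

The argument of [9] derives optimality conditions for each norm. It then uses strong duality to reduce the $\ell_1$ and $\ell_{1,\infty}$ projections to a search for a multiplier, where each trial requires a proximity problem to be solved. For the Euclidean loss, this inner problem is solved exactly through Moreau's decomposition and an $\ell_1$-ball projection; see [10] for a streamlined account. For general $F$, the inner problem is another root search. Solving it by bisection costs a second logarithm and leaves inner errors to be controlled. The proof below has no inner problem.

For the Euclidean loss, Condat [2] recently gave an exact $O(n)$ algorithm for the $\ell_{1,\infty}$ projection, which is stronger than Theorem 1 in that case. It is a two-level breakpoint search with weighted medians, and it relies on the piecewise affine structure of that loss.

Several of our ingredients are classical. Clipping levels appear in Quattoni et al. [8] and in [9]. They turn (GPP) into a resource allocation problem, for which comparing marginal costs is the standard optimality argument [7]. Pruning by selection is the idea behind the work of Frederickson and Johnson [3] and Megiddo [6].

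Allocation algorithms with logarithmic dependence on range or accuracy are also known. The discrete problem reduces to selection from sorted lists [3], which Kaplan et al. [5] simplified using soft heaps. Hochbaum [4] treats the continuous problem by scaling and a proximity theorem. Our contribution is the direct continuous step of Section 3.2, whose analysis is a single counting inequality and needs none of this machinery.

## 2 Solving (GPO)

We begin with a reduction that serves both problems. If $\boldsymbol y^i=0$, then setting $\boldsymbol x^i=0$ uniquely minimizes that group's share of $F$ and of the norm. We delete such groups, so that $m_i=\|\boldsymbol y^i\|_\infty>0$ for all $i$.

Let $s_j=\operatorname{sgn}(y_j)$. For $\tau\ge0$ define

$$c_j(\tau)=s_j\min(|y_j|,\tau),\qquad h_i(\tau)=\sum\nolimits_{j\in G_i}\phi_j(c_j(\tau)).$$

For $\boldsymbol t$ in the box $B=\prod_i[0,m_i]$, let $\boldsymbol x(\boldsymbol t)$ be the clipped vector with entries $c_j(t_i)$, $j\in G_i$. Each $c_j$ is 1-Lipschitz, so for $\boldsymbol t,\boldsymbol t'\in B$,

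$$F(\boldsymbol x(\boldsymbol t),\boldsymbol y)=\sum\nolimits_i h_i(t_i),\qquad \|\boldsymbol x(\boldsymbol t)\|=\sum\nolimits_i t_i,\qquad \|\boldsymbol x(\boldsymbol t)-\boldsymbol x(\boldsymbol t')\|\le\|\boldsymbol t-\boldsymbol t'\|_1. \tag{2.1}$$

**Lemma 2** (Clipping)**.** *Each $h_i$ is continuous, strictly convex and strictly decreasing on $[0,m_i]$. The unique solutions of (GPO) and (GPP) are $\boldsymbol x(\boldsymbol t^*)$, where $\boldsymbol t^*$ is the unique solution of, respectively,*

$$\min_{\boldsymbol t\in B}\quad\sum\nolimits_i\big(h_i(t_i)+\lambda t_i\big), \tag{2.2}$$

$$\min_{\boldsymbol t\in B}\quad\sum\nolimits_i h_i(t_i)\quad\text{s.t.}\quad\sum\nolimits_i t_i\le\gamma. \tag{2.3}$$

*Proof.* By (A), $\phi_j$ strictly decreases as its argument moves toward $y_j$. Thus $\phi_j(c_j(\tau))$ is continuous, strictly convex and strictly decreasing on $[0,|y_j|]$, and constant afterwards. In particular it is convex and nonincreasing on $[0,\infty)$. Summing over $G_i$, which contains an index with $|y_j|=m_i$, proves the first claim. By compactness and strict convexity, (2.2) and (2.3) have unique solutions.

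The same monotonicity shows that $c_j(\tau)$ is the unique minimizer of $\phi_j$ on $\mathcal X_j\cap[-\tau,\tau]$. Given any $\boldsymbol x$, put $t_i=\min(\|\boldsymbol x^i\|_\infty,m_i)$. Replacing $\boldsymbol x$ by $\boldsymbol x(\boldsymbol t)$ does not increase the norm, and it strictly decreases $F$ unless $\boldsymbol x=\boldsymbol x(\boldsymbol t)$. So only clipped vectors need be considered, and (2.1) completes the proof. □

By (2.1), it now suffices to find a feasible $\boldsymbol t$ with $\|\boldsymbol t-\boldsymbol t^*\|_1\le\epsilon\|\boldsymbol y\|$. We access $h_i$ only through its right derivative,

$$h_i'(\tau)=\sum\nolimits_{j\in G_i:\ |y_j|>\tau}s_j\,\phi_j'(s_j\tau),\qquad 0<\tau<m_i. \tag{2.4}$$

Evaluating one such slope for every group takes $O(n)$ time in total.

### 2.1 GPO by bisection

Problem (2.2) separates over the groups. By convexity, $t_i^*\le q$ if $h_i'(q)+\lambda\ge0$, and $t_i^*\ge q$ otherwise. One $O(n)$ pass therefore halves a bracket around every $t_i^*$.

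Start from the brackets $[0,m_i]$. After $\lceil\log_2(1/\epsilon)\rceil$ passes, their total length is at most $\epsilon\sum_i m_i=\epsilon\|\boldsymbol y\|$. Taking any $t_i$ in each final bracket proves Theorem 1 for (GPO).

## 3 Solving (GPP)

If $\|\boldsymbol y\|\le\gamma$, we return $\boldsymbol y$. So assume $\sum_i m_i>\gamma$. Since every $h_i$ is strictly decreasing, the solution of (2.3) uses the whole budget:

$$\sum\nolimits_i t_i^*=\gamma. \tag{3.1}$$

We again keep a bracket around each $t_i^*$. There is now no $\lambda$ against which to compare the slopes, so we compare them with one another.

### 3.1 Comparing slopes

For test points $q_i\in(0,m_i)$ and a number $\mu$, define

$$L=\{i:\ h_i'(q_i)\le\mu\},\qquad U=\{i:\ h_i'(q_i)\ge\mu\}. \tag{3.2}$$

**Lemma 3** (Exchange)**.** *At least one of the following holds:*

*(i) $t_i^*\ge q_i$ for all $i\in L$;*

*(ii) $t_k^*\le q_k$ for all $k\in U$.*

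*Proof.* Otherwise there are $i\in L$ with $t_i^*<q_i$ and $k\in U$ with $t_k^*>q_k$. Necessarily $i\ne k$. Let $\eta=\min(q_i-t_i^*,\ t_k^*-q_k)>0$. Strict convexity gives

$$h_i(t_i^*+\eta)-h_i(t_i^*)\ <\ \eta\,h_i'(q_i)\ \le\ \eta\,h_k'(q_k)\ <\ h_k(t_k^*)-h_k(t_k^*-\eta).$$

Moving the amount $\eta$ from $t_k^*$ to $t_i^*$ thus lowers the objective of (2.3) and keeps the point feasible, a contradiction. □

### 3.2 Shrinking the brackets

We choose $\boldsymbol q$ and $\mu$ so that the budget (3.1) rules out one of the two alternatives. The other then shortens the brackets. In Algorithm 1, $L$ and $U$ are the sets (3.2), and $w(S)=\sum_{i\in S}w_i$.

> **Input:** Vector $\boldsymbol y$; scalars $0<\gamma<\|\boldsymbol y\|$ and $\epsilon$
> **Output:** Clipping levels $\boldsymbol t$
>
> $\boldsymbol a\leftarrow\boldsymbol 0$, $\ \boldsymbol b\leftarrow\boldsymbol m$
>
> **repeat** $\lceil16\ln(1/\epsilon)\rceil$ times:
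>
> - $\boldsymbol w\leftarrow\boldsymbol b-\boldsymbol a$, $\ W\leftarrow\sum_i w_i$
> - **if** $\gamma\le\frac12\sum_i(a_i+b_i)$ **then**
>   - $\boldsymbol q\leftarrow\boldsymbol a+\frac34\boldsymbol w$
>   - choose $\mu$ with $w(L)\ge\frac34W$ and $w(U)\ge\frac14W$
>   - $b_i\leftarrow q_i$ for all $i\in U$
> - **else**
>   - $\boldsymbol q\leftarrow\boldsymbol b-\frac34\boldsymbol w$
>   - choose $\mu$ with $w(U)\ge\frac34W$ and $w(L)\ge\frac14W$
>   - $a_i\leftarrow q_i$ for all $i\in L$
>
> **return** the point $\boldsymbol t$ on the segment from $\boldsymbol a$ to $\boldsymbol b$ with $\sum_i t_i=\gamma$

**Algorithm 1:** Bracketing the clipping levels.

The number $\mu$ is a weighted quartile of the slopes, and we show below how to find it. Every width $w_i$ stays positive, so the test points always lie in $(0,m_i)$.

**Lemma 4.** *Each pass preserves $\boldsymbol a\le\boldsymbol t^*\le\boldsymbol b$ and reduces the total width $W$ by at least $W/16$.*

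*Proof.* In the first branch, (3.1) gives $\sum_i(t_i^*-a_i)\le W/2$. All terms of this sum are nonnegative, so alternative (i) of Lemma 3 would imply

$$\sum\nolimits_i(t_i^*-a_i)\ \ge\ \sum\nolimits_{i\in L}(q_i-a_i)\ =\ \tfrac34\,w(L)\ \ge\ \tfrac9{16}W\ >\ \tfrac12W.$$

Hence (ii) holds, and the new upper bounds are valid. They remove width $w(U)/4\ge W/16$.

The second branch is the mirror image. There $\sum_i(b_i-t_i^*)<W/2$, while (ii) would make this sum at least $\frac34w(U)\ge\frac9{16}W$. Hence (i) holds, and the new lower bounds are valid. They remove width $w(L)/4\ge W/16$. □

**Accuracy:** The initial width is $\|\boldsymbol y\|$ and $15/16\le e^{-1/16}$, so the final width is at most $\epsilon\|\boldsymbol y\|$. Since $\sum_i a_i\le\gamma\le\sum_i b_i$, the returned point exists and is found by linear interpolation. Both $\boldsymbol t$ and $\boldsymbol t^*$ lie between $\boldsymbol a$ and $\boldsymbol b$. By (2.1), the vector $\hat{\boldsymbol x}=\boldsymbol x(\boldsymbol t)$ satisfies

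$$\|\hat{\boldsymbol x}\|=\gamma,\qquad\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\epsilon\|\boldsymbol y\|.$$

**Complexity:** Given a target $T\in(0,W]$, let $\mu$ be the smallest slope for which $w(L)\ge T$. The slopes strictly below $\mu$ weigh less than $T$, so $w(U)>W-T$. The targets $T=3W/4$ and $T=W/4$ supply what the two branches require.

Finding this $\mu$ is standard weighted selection. The median $z$ of $d$ numbers can be computed deterministically in $O(d)$ time [1]. Compute it for the slopes, and proceed as follows.

1. If the slopes below $z$ weigh at least $T$, recurse on them.
2. Otherwise, if the slopes up to and including $z$ weigh at least $T$, return $z$.
3. Otherwise, subtract that weight from $T$ and recurse on the slopes above $z$.

Each recursion at least halves the list, so the selection costs $O(d)$. With (2.4), a pass costs $O(n)$, and there are $O(\log(1/\epsilon))$ passes. This completes the proof of Theorem 1. □

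**Remark:** Finding $\mu$ by sorting avoids even the use of [1]. The time then becomes $O((n+d\log d)\log(1/\epsilon))$, which is within the second bound of [9], $O(n\log n\log(1/\epsilon))$.

### 3.3 The Euclidean case

For $F(\boldsymbol x,\boldsymbol y)=\frac12\|\boldsymbol x-\boldsymbol y\|_2^2$, formula (2.4) reads

$$h_i'(\tau)=-\sum\nolimits_{j\in G_i}\max(|y_j|-\tau,0).$$

Taking the groups to be the rows of a matrix gives the weakly linear-time projection onto the $\ell_{1,\infty}$-ball highlighted in [9]. A pass consists of one such sum per row and one weighted selection. No row is ever projected onto an $\ell_1$-ball.

## 4 Further extensions

1. **Accuracy in the objective.** Suppose the (possibly one-sided) derivatives $\phi_j'(0)$ are finite, and let $\theta_{\max}=\max_i\sum_{j\in G_i}|\phi_j'(0)|$. Each $h_i$ is convex and decreasing, so it is steepest at $0$ and is $\theta_{\max}$-Lipschitz. The objective at $\hat{\boldsymbol x}$ therefore exceeds the optimum by at most $\theta_{\max}\epsilon\|\boldsymbol y\|$ for (GPP), and by at most $(\theta_{\max}+\lambda)\epsilon\|\boldsymbol y\|$ for (GPO).

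2. **Boxes containing the origin.** To add constraints $l_j\le x_j\le u_j$ with $l_j\le0\le u_j$, restrict $\phi_j$ to $\mathcal X_j\cap[l_j,u_j]$. Its minimizer becomes the point of $[l_j,u_j]$ nearest to $y_j$. Assumption (A) holds with this point in place of $y_j$, so Theorem 1 applies. This includes the trust-region subproblem of [9, §2.4].

3. **General boxes for the $\ell_1$ proximity operator.** Here the problem splits into scalar convex problems. For any box that meets the domain, clipping $\boldsymbol x^*$ to the box gives the constrained solution. Clipping $\hat{\boldsymbol x}$ in the same way does not increase its error.

## 5 Conclusions

Under assumption (A), the $O(n\log(1/\epsilon))$ bound for proximity and projection with the $\ell_1$, $\ell_\infty$ and $\ell_{1,\infty}$ norms follows from three facts. Solutions are clipped copies of the input, an optimal allocation admits no profitable exchange, and $\frac34\cdot\frac34>\frac12$. We have not optimized the constants or run experiments, and we make no claim about practical speed.

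## References

[1] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. System Sci.*, 7(4):448–461, 1973.

[2] L. Condat. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356, Dec. 2026.

[3] G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *J. Comput. System Sci.*, 24(2):197–208, 1982.

[4] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.*, 19(2):390–409, 1994.

[5] H. Kaplan, L. Kozma, O. Zamir, and U. Zwick. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. arXiv:1802.07041, 2018.

[6] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31(1):114–127, 1984.

[7] M. Patriksson. A survey on the continuous nonlinear resource allocation problem. *European J. Oper. Res.*, 185(1):1–46, 2008.

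[8] A. Quattoni, X. Carreras, M. Collins, and T. Darrell. An efficient projection for $\ell_{1,\infty}$ regularization. In *ICML*, 2009.

[9] S. Sra. Generalized proximity and projection with norms and mixed-norms. Technical Report 192, Max Planck Institute for Biological Cybernetics, May 2010.

[10] S. Sra. Fast projections onto mixed-norm balls with applications. arXiv:1204.1437, 2012.
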